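# A Short Analysis of In-context Linear Estimation: Architecture, Data, and One Scalar Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Rawat and Oymak showed that optimal one-layer linear attention and H3 models perform a step of preconditioned gradient descent. They also determined the preconditioner and its risk for independent, retrieval-augmented and task-aligned Gaussian data. We give a short, self-contained proof of these results. (1) One sign change handles both architectures. (2) Given the query and the task, the prediction is a sum of independent products of two Gaussian scalars. The variance of one such product determines the risk, so no fourth moment of the design matrix is needed. (3) The same identity settles both correlated designs, where the moments of one chi-square variable replace matrix formulas of orders four, six and eight. The argument also gives error terms for the high-dimensional approximations and corrects a lower-order coefficient in the exact task-alignment formula.

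## 1 Introduction

A sequence model performs *in-context learning* (ICL) when it infers a prediction rule from its prompt while its weights stay fixed (Brown et al., 2020). Linear regression is the standard test case (Garg et al., 2022). There, one layer of linear attention can express a gradient step (von Oswald et al., 2023), and the best such layer performs one step of *preconditioned gradient descent* (PGD) (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024a).

Li, Rawat and Oymak (2024), henceforth LRO, extended this picture to the state-space model H3 (Fu et al., 2023) and to correlated data. Their main result has two parts. Their Proposition 1 reduces both architectures to PGD. Their Theorem 1 solves the PGD problem for general covariances, and their Theorems 2 and 3 solve it for two correlated designs. The answers are compact, but the proofs expand high-degree Gaussian polynomials entry by entry. This raises three questions.

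- **(Q1)** Do attention and H3 need separate analyses?
- **(Q2)** Can the optimal preconditioner be found without fourth moments of the design matrix?
- **(Q3)** Do correlated designs need heavier tools than independent ones?

We reprove all four statements, keeping their numbering, and answer as follows.

- **(A1)** Each architecture outputs a gradient step plus a remainder. Negating the features and the task preserves the label and the gradient step but negates the remainder. Hence the remainder can only increase the risk.
- **(A2)** We condition on the query and the task before expanding anything. Each example then enters through two Gaussian scalars, its attention score and its label. The variance of their product follows from second moments alone (Lemma 1), and Theorem 1 follows by substitution.
- **(A3)** Lemma 1 allows nonzero means, so it covers both correlated designs. Symmetry makes the optimal preconditioner a multiple of the identity, and each theorem reduces to averaging polynomials in one chi-square variable.

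## 2 Problem Setup and Preliminaries

Throughout, $n,d\ge1$. We write $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $e_j$ for the standard basis vectors. All moments that occur are assumed finite.

**Linear data distribution.** A task $\beta\in\mathbb R^d$, features $x_i\in\mathbb R^d$ and noise $\xi_i$ generate labels $y_i=x_i^\top\beta+\xi_i$ for $1\le i\le n+1$. The first $n$ pairs are the examples, and $(x,y)=(x_{n+1},y_{n+1})$ is the query pair. The model sees the tokens $z_i=(x_i,y_i)$ for $i\le n$ and the query token $z=(x,0)$.

**Model architectures.** Take weights $W_q,W_k,W_v\in\mathbb R^{(d+1)\times(d+1)}$, a head $h\in\mathbb R^{d+1}$ and a filter $f$. Written as sums over examples, the causally masked attention and H3 predictors of LRO are

$$
\begin{aligned}
g_{\rm ATT}&=\sum_{i=1}^n (z^\top W_qW_k^\top z_i)\,(z_i^\top W_vh),\\
g_{\rm SSM}&=\sum_{i=1}^n f_{n+1-i}\;h^\top\big[(W_q^\top z)\odot(W_k^\top z_i)\odot(W_v^\top z_i)\big].
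\end{aligned}\tag{1}
$$

### 2.1 In-context Linear Estimation

For $W\in\mathbb R^{d\times d}$ and $\omega\in\mathbb R^n$, one step of PGD and its sample-weighted version predict

$$
g_{\rm PGD}=\sum_{i=1}^n (x^\top Wx_i)\,y_i,\qquad g_{\rm WPGD}=\sum_{i=1}^n\omega_i\,(x^\top Wx_i)\,y_i .
$$

For each of the four predictors, $\mathcal L=\mathbb E(y-g)^2$ is the risk and $\mathcal L^\star$ is its infimum over the parameters.

**Assumption 1.** Every monomial of odd degree in the entries of $x_1,\dots,x_{n+1},\beta$ has mean zero.

**Assumption 2.** The vector $(\xi_1,\dots,\xi_{n+1})$ is independent of $(x_1,\dots,x_{n+1},\beta)$.

LRO also require the odd moments of the noise to vanish. We do not need this.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\mathcal L^\star_{\rm ATT}=\mathcal L^\star_{\rm PGD}\qquad\text{and}\qquad\mathcal L^\star_{\rm SSM}=\mathcal L^\star_{\rm WPGD}.$$

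*If the examples are also i.i.d. given the task and the query pair, then the all-ones filter is optimal and the four risks coincide.*

The proof is in Appendix A. LRO word the last hypothesis as equality of distributions and conditional independence given $(x,\beta)$. Their proof tacitly takes the *conditional* laws to be equal and the query noise to favor no example. Our wording makes both conventions explicit, and Section 4 shows that neither can be dropped.

## 3 Main Results

From now on, the noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$, independent of everything else. Write $\mathcal L(W)$ for the PGD risk, $W_\star$ for a minimizer and $\mathcal L_\star$ for the minimum. Proposition 1 applies to each model below, so $\mathcal L_\star$ is also the optimal risk of attention and of H3.

### 3.1 Analysis of Linear Data Models

**Independent data model.** Let $\beta\sim\mathcal N(0,\Sigma_\beta)$ and $x_1,\dots,x_{n+1}\sim\mathcal N(0,\Sigma_x)$ be independent, with both covariances positive definite.

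**Theorem 1.** *Put $\Sigma=\Sigma_x^{1/2}\Sigma_\beta\Sigma_x^{1/2}$, $M=\operatorname{tr}\Sigma+\sigma^2$ and $\bar W_\star=((n+1)I+M\Sigma^{-1})^{-1}$. The minimizer is unique, and*

$$
W_\star=\Sigma_x^{-1/2}\bar W_\star\Sigma_x^{-1/2},\qquad \mathcal L_\star=M-n\operatorname{tr}(\Sigma\bar W_\star).
$$

The proof, in Appendix B.2, uses the law of $\beta$ only through $\mathbb E\beta\beta^\top$.

The next two models have a correlation level $\alpha\ge0$. Set

$$
\kappa=\alpha^2d+1,\qquad m_k=\alpha^{2k}(d+2)(d+4)\cdots(d+2k).
$$

The symbol $\approx$ denotes a relative error $O(1/d)$ for $W_\star$ and an additive error $O(1)$ for $\mathcal L_\star$, uniformly in $n$ and $\sigma$. In LRO's regime, where $n$ is proportional to $d$, the risks below have order at least $d$. Their relative error is then $O(1/d)$ as well.

**Retrieval augmented generation (RAG).** Let $x,\beta\sim\mathcal N(0,I)$ be independent. Given both, draw $x_1,\dots,x_n$ independently from $\mathcal N(\alpha x,\gamma^2I)$, where $\gamma\ge0$ and $(\alpha,\gamma)\ne(0,0)$.

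**Theorem 2.** *Define*

$$
A=m_1+\gamma^2,\qquad B=nm_2+(2n+d+3)\gamma^2m_1+(n+d+1)\gamma^4+\sigma^2A .
$$

*Then $W_\star=(A/B)I$ is a minimizer, unique if $\gamma>0$, and $\mathcal L_\star=d+\sigma^2-ndA^2/B$. If $\gamma^2=1-\alpha^2$ and $\alpha=O(1/\sqrt d)$, then*

$$
W_\star\approx\frac{I}{\kappa n+d+\sigma^2},\qquad \mathcal L_\star\approx d+\sigma^2-\frac{\kappa nd}{\kappa n+d+\sigma^2}.
$$

When $\gamma=0$ the prediction ignores the skew-symmetric part of $W$, so uniqueness fails for $d\ge2$.

**Task-feature alignment.** Let $\beta\sim\mathcal N(0,I)$. Given $\beta$, draw $x_1,\dots,x_{n+1}$ independently from $\mathcal N(\alpha\beta,I)$. The labels are $y_i=\gamma x_i^\top\beta+\xi_i$ with $\gamma>0$, so the task of Section 2 is $\gamma\beta$.

**Theorem 3.** *Define $A=m_2+2m_1+1$ and*

$$
B=nm_3+(3n+4)m_2+(3n+d+5)m_1+(n+d+1)+\frac{\sigma^2}{\gamma^2}\,(\alpha^2m_1+2\alpha^2+1).
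$$

*The unique minimizer is $W_\star=(A/B)I$, and $\mathcal L_\star=\gamma^2d(m_1+1)+\sigma^2-\gamma^2ndA^2/B$. If $\gamma^2=1/\kappa$ and $\alpha=O(1/\sqrt d)$, then*

$$
W_\star\approx\frac{I}{\kappa n+(d+\sigma^2)/\kappa},\qquad \mathcal L_\star\approx d+\sigma^2-\frac{\kappa nd}{\kappa n+(d+\sigma^2)/\kappa}.
$$

Theorems 2 and 3 are proved in Appendices B.3 and B.4. Their approximate formulas are those of LRO's Theorems 2 and 3. Their exact formulas are those of LRO's extended Theorems 4 and 5, apart from one coefficient discussed in Section 4.

### 3.2 Low-rank Parameterization

The proof of Theorem 1 also gives LRO's low-rank formula (their Lemma 3), without their restriction to symmetric $W$. See Appendix C.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For $0\le r\le d$,*

$$
\min_{\operatorname{rank}W\le r}\mathcal L(W)=M-\sum_{i=1}^r\frac{n\lambda_i^2}{(n+1)\lambda_i+M},
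$$

*and a symmetric matrix attains the minimum.*

## 4 Worked Examples

These examples explain the two places where our statements differ from those of LRO. The proofs do not use them.

- **The coefficient in Theorem 3.** The noise-free coefficient of $\alpha^2$ in $B$ is $(d+2)(3n+d+5)$. LRO's Theorem 5 (July 2024 version) has $(d+2)(3n+d+3)+(d+8)$. To decide between them, take $d=n=\gamma=1$ and $\sigma=0$, and put $a=\alpha^2\beta^2$. The prediction is $Wxx_1^2\beta$, so directly
$$
B=\mathbb E[x^2x_1^4\beta^2]=\mathbb E[\beta^2(a+1)(a^2+6a+3)]=105\alpha^6+105\alpha^4+27\alpha^2+3 .
$$
Our coefficient is $27$ and theirs is $30$. The difference does not affect the approximate formulas.

- **The last hypothesis of Proposition 1.** Take $d=1$ and $n=2$. First, let $x,x_2,\beta$ be independent and uniform on $\{-1,0,1\}$, with $x_1=x$ and no noise. The examples are conditionally independent and have equal marginal laws, but their conditional laws differ. Second, let $x=x_1=x_2$ be a uniform random sign and $\beta=0$, with $\xi_1,\xi_2$ independent standard Gaussians and $\xi_3=\xi_1$. Here the query noise favors one example. In both cases $W=1$ and $\omega=(1,0)$ give zero risk, whereas the optimal PGD risk is positive.

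## 5 Related Work

For independent Gaussian data, Ahn et al. (2023), Mahankali et al. (2024) and Zhang et al. (2024a) identified the optimal linear attention layer. The closest treatments of Theorem 1 are by Wu et al. (2024, Theorem 3.1), for isotropic tasks, and by Zhang et al. (2024b), whose result for general Gaussian priors already contains its formula. Wu et al. express the excess risk as a completed square through the fourth-moment matrix $\mathbb E[(\sum_iy_ix_i)(\sum_iy_ix_i)^\top]$. This is the shortest earlier route we know. We keep the completed square and replace the matrix moment by a scalar variance, which we derive from second moments. That route also uses the independence of the query from the examples, whereas ours applies unchanged to correlated designs.

For Theorems 2 and 3, the only earlier proofs we know are those of LRO. They derive four matrix moment formulas, of degree up to eight, expand the risk for a general $W$, and differentiate. None of these steps occurs here. Later work studies sample weighting in gated attention (Li et al., 2025) and sequential correlations in a high-dimensional limit (Letey et al., 2026).

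Our individual tools are known. Cancellation by parity appears in Mahankali et al. and, term by term, in LRO, whose weight constructions we also adapt. Mahankali et al. use rotational invariance to obtain a scalar step size. The variance of a product of Gaussians is classical (Isserlis, 1918; Haldane, 1942; Bohrnstedt and Goldberger, 1969), and our derivation uses the sum-and-difference device of Gaussian decoupling (see de la Peña and Giné, 1999). Appendix C is the usual argument for reduced-rank regression (Izenman, 1975). Our contribution is to reduce all three data models to the same scalar identity.

## 6 Discussion

Two observations account for these results. Parity removes everything in the two architectures except a gradient step. Conditioning then reduces the risk of that step to the first two moments of a Gaussian pair. For independent data this removes the one substantial computation from an already short proof. For correlated data it removes most of the proof.

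**Future directions and limitations.** The analysis concerns population optima of one-layer models. We do not revisit LRO's general criteria for strong convexity or their LoRA estimate. Formula (2) below holds for other conditionally i.i.d. Gaussian designs, including anisotropic retrieval, although the optimal preconditioner need not be scalar there.

# Appendix

## A Equivalence of the Architectures with Gradient Descent

**Proof of Proposition 1.** Both predictors in (1) have the form $g=\sum_i\omega_iT(x,z_i)$, where $T$ is linear in $x$ and a quadratic form in $z_i$. The weights are $\omega_i=1$ for attention and $\omega_i=f_{n+1-i}$ for H3. Sorting by powers of $y_i$ gives

$$
T(x,z_i)=(x^\top Wx_i)\,y_i+\big[C(x,x_i)+(w^\top x)\,y_i^2\big]
$$

for some matrix $W$, homogeneous cubic $C$ and vector $w$. Thus $g=g_{\rm WPGD}+\varepsilon$, where $\varepsilon$ is the weighted sum of the brackets.

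Fix the noise and negate $x_1,\dots,x_{n+1},\beta$. The labels and $g_{\rm WPGD}$ are unchanged, while $\varepsilon$ changes sign. So $(y-g_{\rm WPGD})\varepsilon$ is an odd polynomial in these variables, and it has mean zero by Assumptions 1 and 2. Therefore

$$
\mathbb E(y-g)^2=\mathbb E(y-g_{\rm WPGD})^2+\mathbb E\varepsilon^2 .
$$

This gives $\mathcal L^\star_{\rm ATT}\ge\mathcal L^\star_{\rm PGD}$ and $\mathcal L^\star_{\rm SSM}\ge\mathcal L^\star_{\rm WPGD}$.

For the reverse inequalities, take $W_q=\operatorname{diag}(W,0)$, $W_k=I$ and $W_v=e_{d+1}\mathbf 1^\top$, so that $W_v^\top z_i=y_i\mathbf 1$. Then $h=e_1$ gives $g_{\rm ATT}=g_{\rm PGD}$, while $h=\mathbf 1$ and $f_{n+1-i}=\omega_i$ give $g_{\rm SSM}=g_{\rm WPGD}$.

Under the last hypothesis, the convex function $\omega\mapsto\mathcal L_{\rm WPGD}(W,\omega)$ is invariant under permutations. Averaging over them gives

$$
\mathcal L_{\rm WPGD}(W,\omega)\ge\mathcal L_{\rm WPGD}(W,\bar\omega\mathbf 1)=\mathcal L_{\rm PGD}(\bar\omega W),\qquad \bar\omega=\tfrac1n\textstyle\sum_i\omega_i .
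$$

Hence $\omega=\mathbf 1$, and with it the all-ones filter, is optimal. ∎

## B Analysis of the Gaussian Data Models

### B.1 Supporting Result

**Lemma 1.** *For jointly Gaussian scalars $u,v$ with means $\mu,\nu$,*

$$
\operatorname{Var}(uv)=\mathbb Eu^2\,\mathbb Ev^2+(\mathbb Euv)^2-2\mu^2\nu^2 .
$$

**Proof.** Let $(u',v')$ be an independent copy, and put $(u_\pm,v_\pm)=(u\pm u',v\pm v')/\sqrt2$. These two pairs are jointly Gaussian and uncorrelated with each other, hence independent. Their second moments are

$$
\mathbb Eu_\pm^2=\mathbb Eu^2\pm\mu^2,\qquad \mathbb Ev_\pm^2=\mathbb Ev^2\pm\nu^2,\qquad \mathbb Eu_\pm v_\pm=\mathbb Euv\pm\mu\nu .
$$

Square the identity $uv-u'v'=u_+v_-+u_-v_+$ and take expectations:

$$
\begin{aligned}
2\operatorname{Var}(uv)&=\mathbb Eu_+^2\,\mathbb Ev_-^2+\mathbb Eu_-^2\,\mathbb Ev_+^2+2\,\mathbb E[u_+v_+]\,\mathbb E[u_-v_-]\\
&=2\big(\mathbb Eu^2\,\mathbb Ev^2-\mu^2\nu^2\big)+2\big((\mathbb Euv)^2-\mu^2\nu^2\big).\qquad∎
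\end{aligned}
$$

Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid x,\beta]$, and set $u=x^\top Wx_1$ and $v=y_1$. In all three models, given $(x,\beta)$, the pair $(u,v)$ is Gaussian and the prediction $g$ is a sum of $n$ independent copies of $uv$, independent of $y$. Thus $\langle g\rangle=n\langle uv\rangle$ and $\langle g^2\rangle=n^2\langle uv\rangle^2+n\operatorname{Var}(uv\mid x,\beta)$. Lemma 1 gives

$$
\mathcal L(W)=\mathbb Ey^2-2nP+nQ,\qquad
\begin{aligned}
P&=\mathbb E\big[\langle y\rangle\langle uv\rangle\big],\\
Q&=\mathbb E\big[(n+1)\langle uv\rangle^2+\langle u^2\rangle\langle v^2\rangle-2\langle u\rangle^2\langle v\rangle^2\big].
\end{aligned}\tag{2}
$$

### B.2 Independent Data with General Covariance

**Proof of Theorem 1.** Replace $x_i$ by $\Sigma_x^{-1/2}x_i$, $\beta$ by $\Sigma_x^{1/2}\beta$, and $W$ by $\bar W=\Sigma_x^{1/2}W\Sigma_x^{1/2}$. Labels and predictions are unchanged, and now $x_i\sim\mathcal N(0,I)$ and $\mathbb E\beta\beta^\top=\Sigma$. Then $\langle y\rangle=x^\top\beta$ and

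$$
\langle u\rangle=0,\qquad\langle uv\rangle=x^\top\bar W\beta,\qquad\langle u^2\rangle=\|\bar W^\top x\|^2,\qquad\langle v^2\rangle=\|\beta\|^2+\sigma^2 .
$$

Since $x$ and $\beta$ are independent, $\mathbb Ey^2=M$, $P=\operatorname{tr}(\bar W\Sigma)$ and $Q=\operatorname{tr}(\bar WD\bar W^\top)$, where $D=(n+1)\Sigma+MI\succ0$. As $\bar W_\star D=\Sigma$, formula (2) reads

$$
\mathcal L(W)=M-n\operatorname{tr}(\Sigma\bar W_\star)+n\big\|(\bar W-\bar W_\star)D^{1/2}\big\|_F^2 .\tag{3}
$$

The last term vanishes exactly when $\bar W=\bar W_\star$. ∎

### B.3 Retrieval Augmented Generation

We first record a symmetry of both correlated models.

**Lemma 2.** *In either correlated model, evaluate $P$ and $Q$ at $W=I$, and suppose $Q>0$. Then $(P/Q)I$ is a minimizer and $\mathcal L_\star=\mathbb Ey^2-nP^2/Q$. The minimizer is unique if $\gamma>0$.*

**Proof.** Applying one signed permutation matrix $U$ to all the features and to $\beta$ preserves their joint law and the labels. So $\mathcal L(U^\top WU)=\mathcal L(W)$. The average of $U^\top WU$ over all such $U$ is $(\operatorname{tr}W/d)I$. By convexity it suffices to minimize $\mathcal L(cI)=\mathbb Ey^2-2ncP+nc^2Q$, which gives the stated values.

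By strict convexity of the square, two minimizers give the same prediction almost surely. Averaging out the noise, their difference $V$ satisfies $\sum_i(x^\top Vx_i)(x_i^\top\beta)=0$ almost surely. If $\gamma>0$, the features and task jointly have full support, so this holds identically. Taking $x=e_j$ and $x_1=\dots=x_n=\beta=e_k$ gives $V_{jk}=0$. ∎

Multiplying the $\chi^2_d$ density by its argument gives $d$ times the $\chi^2_{d+2}$ density. Iterating, for $R\sim\chi_d^2$ and $a=\alpha^2R$ we have

$$
\mathbb E[Ra^k]=d\,m_k\qquad(k\ge0,\ m_0=1).\tag{4}
$$

**Proof of Theorem 2.** Take $W=I$, and put $R=\|x\|^2$, $a=\alpha^2R$, $q=a+\gamma^2$ and $t=x^\top\beta$. The matrix $\langle x_1x_1^\top\rangle=\alpha^2xx^\top+\gamma^2I$ sends $x$ to $qx$. Hence $\langle y\rangle=t$ and

$$
\langle uv\rangle=qt,\qquad\langle u^2\rangle=qR,\qquad\langle v^2\rangle=\alpha^2t^2+\gamma^2\|\beta\|^2+\sigma^2,\qquad\langle u\rangle\langle v\rangle=at .
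$$

Averaging over $\beta$ replaces $t^2$ by $R$ and $\|\beta\|^2$ by $d$. By (4), $P=\mathbb E[Rq]=dA$ and

$$
\begin{aligned}
Q&=\mathbb E\big[R\{(n+1)q^2+q(a+\gamma^2d+\sigma^2)-2a^2\}\big]\\
&=\mathbb E\big[R\{na^2+(2n+d+3)\gamma^2a+(n+d+1)\gamma^4+\sigma^2q\}\big]=dB>0 .
\end{aligned}
$$

Since $\mathbb Ey^2=d+\sigma^2$, Lemma 2 gives the exact formulas.

For the approximations, put $s=\alpha^2d=O(1)$ and write $\simeq$ for equality up to a factor $1+O(1/d)$. Then $m_k\simeq s^k$ and $\gamma^2\simeq1$. All summands of $A$ and $B$ are nonnegative, so

$$
A\simeq\kappa,\qquad B\simeq ns^2+(2n+d)s+n+d+\sigma^2\kappa=\kappa(\kappa n+d+\sigma^2).
$$

This gives $W_\star$. It also gives $ndA^2/B\simeq\kappa nd/(\kappa n+d+\sigma^2)\le d$, so the error in $\mathcal L_\star$ is $O(1)$. ∎

### B.4 Task-feature Alignment

**Proof of Theorem 3.** Take $W=I$, and now put $R=\|\beta\|^2$, $a=\alpha^2R$, $q=a+1$ and $t=x^\top\beta$. Given $\beta$, every feature vector has second-moment matrix $S=\alpha^2\beta\beta^\top+I$, and $S\beta=q\beta$. Hence $\langle y\rangle=\gamma t$ and

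$$
\langle uv\rangle=\gamma qt,\qquad\langle u^2\rangle=x^\top Sx,\qquad\langle v^2\rangle=\gamma^2qR+\sigma^2,\qquad\langle u\rangle\langle v\rangle=\gamma at .
$$

Averaging over $x$ given $\beta$ replaces $t^2$ by $qR$, and $x^\top Sx$ by $\operatorname{tr}(S^2)=q^2+d-1$. By (4),

$$
\mathbb Ey^2=\gamma^2d(m_1+1)+\sigma^2,\qquad P=\gamma^2\,\mathbb E[Rq^2]=\gamma^2dA,
$$

and

$$
\begin{aligned}
Q&=\gamma^2\,\mathbb E\big[Rq\{(n+2)q^2+d-1-2a^2\}\big]+\sigma^2\,\mathbb E[q^2+d-1]\\
&=\gamma^2\,\mathbb E\big[R\{na^3+(3n+4)a^2+(3n+d+5)a+n+d+1\}\big]+\sigma^2d(\alpha^2m_1+2\alpha^2+1)\\
&=\gamma^2dB>0 .
\end{aligned}
$$

Lemma 2 gives the exact formulas.

For the approximations, use $s$ and $\simeq$ as before. We have $\alpha^2m_1+2\alpha^2+1\simeq1$, and the summand $4m_2=O(1)$ is an $O(1/d)$ fraction of $B\ge d$. Thus

$$
A\simeq\kappa^2,\qquad B\simeq ns^3+3ns^2+(3n+d)s+n+d+\sigma^2\kappa=\kappa^2\big(\kappa n+(d+\sigma^2)/\kappa\big).
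$$

This gives $W_\star$. Finally, $\gamma^2d(m_1+1)\simeq d$ and $\gamma^2ndA^2/B\simeq\kappa nd/(\kappa n+(d+\sigma^2)/\kappa)\le d$, so the error in $\mathcal L_\star$ is $O(1)$. ∎

## C Analysis of Low-Rank Parameterization

We use the theorem of Eckart and Young (1936): for a matrix with singular values $s_1\ge\dots\ge s_d$, the least squared Frobenius distance to a matrix of rank at most $r$ is $\sum_{i>r}s_i^2$, attained by truncating the singular value decomposition.

**Proof of Corollary 1.** As $W$ ranges over matrices of rank at most $r$, so does $\bar WD^{1/2}$. By (3), we must approximate $\bar W_\star D^{1/2}=\Sigma D^{-1/2}$ by such a matrix. Its squared singular values are $s_i^2=\lambda_i^2/((n+1)\lambda_i+M)$, which increase with $\lambda_i$ and sum to $\operatorname{tr}(\Sigma\bar W_\star)$. The minimum of (3) is therefore $M-n\sum_{i\le r}s_i^2$. It is attained at $\bar W=\bar W_\star\Pi$, where $\Pi$ is the orthogonal projection onto $r$ leading eigenvectors of $\Sigma$. This $\bar W$ is symmetric, and hence so is $W$. ∎
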